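\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
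\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}

\title{A First-Order Characterization of Classification-Calibration\\ for Convex Multiclass Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surrogate loss is classification-calibrated when minimizing its risk also minimizes the probability of error. For a convex binary margin loss, \citet{bjm} showed that this holds exactly when the loss has a negative derivative at zero. With three or more classes, the known derivative tests are only sufficient, and \citet{ws24} left open whether the gap to the binary theorem can be closed. We give a necessary and sufficient first-order condition for every convex, non-negative, permutation equivariant loss. It assumes no smoothness, monotonicity or existence of minimizers, and for binary margin losses it is the classical condition. For non-increasing functions of the relative margins, we obtain an explicit test at score vectors whose two largest entries are tied. We also determine the optimal excess risk bound of every calibrated loss in our class. Unlike in the binary case, a sum of two calibrated convex losses can fail to be calibrated.
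\end{abstract}

\section{Introduction}

Classifiers are usually trained by minimizing a convex surrogate of the 0-1 loss. The basic requirement on the surrogate is \emph{classification-calibration}: scores with nearly minimal surrogate risk should predict a most likely label. For two classes this property is completely understood. A convex margin loss $\psi:\R\to[0,\infty)$ is calibrated if and only if it is differentiable at $0$ and $\psi'(0)<0$, and in that case its best excess risk bound has a closed form \citep[Theorem 2]{bjm}.

A multiclass version has been sought since \citet{zhang} and \citet{tb}, who showed that calibrated binary losses can have uncalibrated multiclass extensions. To our knowledge, the most general derivative test is that of \citet{ws24}, for permutation equivariant and relative margin-based (PERM) losses. It is a sufficient condition. It requires the loss, and each of its limits as classes are removed, to be twice differentiable and strictly convex with an everywhere negative gradient. Wang and Scott observe that the binary theorem needs negativity at a single point, and they ask whether this gap can be closed \citep[Section 1.1]{ws24}. We close it with a condition that is also necessary.

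PERM losses also appear in the work of \citet{ravi} on the implicit bias of gradient descent. They carry a binary proof over to PERM losses by writing the loss as a symmetric function of its relative margins. To control all the margins together, they raise the small margins to a common level and use symmetry and convexity to bound the derivative in the smallest one. Calibration presents a similar difficulty, since the two best scores can be tied while the remaining margins are arbitrary or infinite. We show that calibration is decided at such ties, and we borrow their raising step to bound the slope of a non-increasing loss there.

\subsection{Contributions}

\paragraph{A characterization for all convex equivariant losses (Theorem~\ref{thm:main})}
We associate to the loss a family of convex functions of one variable, its \emph{profiles}. The loss is calibrated if and only if each profile has a negative derivative at zero.

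\paragraph{Explicit tests for PERM losses (Theorems~\ref{thm:monotone} and~\ref{thm:coercive})}
For non-increasing losses, and for differentiable coercive ones, we give necessary and sufficient conditions on the derivatives of the loss itself. They determine which non-increasing pairwise losses and which Fenchel--Young losses are calibrated. They also show that calibration is not preserved by sums.

\paragraph{The optimal excess risk bound (Theorem~\ref{thm:risk})}
We compute the exact surrogate cost of predicting a wrong label in terms of the Bayes risk of the surrogate. This extends the second half of the binary theorem.

\subsection{Related Work}

\citet{tb} prove that calibration is equivalent to consistency, and characterize it through the geometry of the set of loss vectors and its projections. That criterion can be hard to check on a given formula; see the discussion in \citet{ws24}. Sufficient conditions are known for pairwise losses \citep{zhang}, Gamma-Phi losses \citep{ws23}, and Fenchel--Young losses \citep{dkr,blondel,ws24}. The Weston--Watkins and Crammer--Singer hinge losses are not calibrated \citep{tb,liu}. Another line of work allows any target loss and any decoding of the surrogate prediction \citep{ra}, with results for polyhedral \citep{ffw} and differentiable \citep{khurana} surrogates. We fix the 0-1 loss and the argmax rule, and treat smooth and nonsmooth losses together.

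The passage from pointwise bounds to excess risk bounds is standard \citep{zhang,bjm,steinwart}. \citet{pires} reduce the multiclass pointwise bound to a binary one under additional conditions on the loss, and \citet{nowak} express it through Bregman divergences for smooth surrogates. Theorem~\ref{thm:risk} needs neither kind of hypothesis.

We borrow several tools. Truncated losses are from \citet{ws24}, and our Markov generators are a nonsmooth variant of their use of M-matrices. The comparison of a score vector with its transpositions appears in \citet{zhang}. Lemma~\ref{lem:raise} adapts \citet[Appendix G]{ravi}.

\subsection{Notations}

Let $K\ge2$, let $[K]=\{1,\dots,K\}$, and let $\Delta$ be the probability simplex in $\R^K$. The standard basis vectors are $\be_k$, and $\bd:=\be_1-\be_2$ in any dimension. We write $x_+=\max\{x,0\}$, and $\bu\vee B$ for the vector with entries $\max\{u_j,B\}$. Entrywise inequalities are written $\succeq$ and $\succ$. For $y\in[K]$ and nonempty $S\subseteq[K]$, let
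\[
R_y:=\{\bv\in\R^K: v_y=\max\bv\},\qquad E_S:=\{\bv\in\R^K:\bv\text{ is constant on }S\}.
\]
The vector $\bp^S$ is $\bp$ with its entries in $S$ replaced by their mean. The subdifferential of a finite convex function $f$ is $\partial f$. We use the sum rule, the linear chain rule, and the fact that the one-sided derivative in direction $\bw$ is $\max_{\bg\in\partial f}\bg^\top\bw$ \citep[Section 23]{rock}.

\section{Multiclass Loss Functions}

A multiclass loss is a map $\cL=(\cL_1,\dots,\cL_K):\R^K\to\R^K$. Here $\cL_y(\bv)$ is the cost of the scores $\bv$ when the label is $y$, and the prediction is an element of $\argmax\bv$. For weights $\bp\succeq\zero$, the \emph{conditional risk} and the \emph{Bayes risk} are
\[
C_\bp(\bv):=\sum_{y}p_y\cL_y(\bv),\qquad H(\bp):=\inf_{\bv\in\R^K}C_\bp(\bv).
\]

\begin{definition}[Calibration \citep{zhang,tb}]
A set $E\subseteq\R^K$ is \emph{$\bp$-optimal} if $\inf_E C_\bp=H(\bp)$. The loss is \emph{calibrated} if, for all $\bp\in\Delta$, the region $R_y$ is $\bp$-optimal only when $p_y=\max\bp$.
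\end{definition}

\subsection{PERM losses and assumptions}

The loss is \emph{permutation equivariant} if $\cL(\bS\bv)=\bS\cL(\bv)$ for all permutation matrices $\bS$. The following assumption is in force throughout.

\begin{assumption}\label{as:convex}
$\cL$ is permutation equivariant, and each $\cL_y:\R^K\to[0,\infty)$ is convex.
\end{assumption}

In particular, $H$ is finite, symmetric and concave. Let $\bM_y\bv:=(v_y-v_k)_{k\ne y}\in\R^{K-1}$ be the vector of relative margins of class $y$. A \emph{PERM loss} \citep{ws24} is one of the form
\[
\cL_y(\bv)=\psi(\bM_y\bv)
\]
for a symmetric function $\psi$, called its \emph{template}. For a PERM loss, Assumption~\ref{as:convex} says that $\psi$ is convex and non-negative. The template is \emph{non-increasing}, or \emph{strictly decreasing}, if it is so in each coordinate. It is \emph{coercive} if $\psi(\bu)\to\infty$ as $\|\bu\|\to\infty$, and \emph{$\beta$-smooth} if $\nabla\psi$ exists and is $\beta$-Lipschitz in the Euclidean norm.

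\subsection{Multiclass analogues of the derivative at zero}

The first analogue fixes one relative margin and minimizes over everything else.

\begin{definition}[Profile]
For $\br=(r_3,\dots,r_K)\in[0,1]^{K-2}$, the \emph{profile} $\Phi_\br:\R\to[0,\infty)$ is
\[
\Phi_\br(s):=\inf\Big\{\tfrac32\cL_1(\bv)+\tfrac12\cL_2(\bv)+\sum_{y\ge3}r_y\cL_y(\bv)\ :\ v_1-v_2=s\Big\}.
\]
\end{definition}

The weights $\frac32,\frac12$ are only a normalization. Our proof shows that $1+t,1-t$ would serve for any fixed $t\in(0,1)$. The second analogue involves no minimization.

\begin{definition}[Ties and slopes]
A vector $\bv$ is a \emph{tie} if $v_1=v_2$, and a \emph{top tie} if $v_1=v_2=\max\bv$. The loss is \emph{differentiable across} a tie $\bv$ if $s\mapsto\cL(\bv+s\bd)$ is differentiable at $0$. The \emph{slope} $\lambda(\bv)$ is then the derivative of $\cL_1(\bv+s\bd)$ at $s=0$.
\end{definition}

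For a differentiable template, $\lambda(\bv)=(2,1,\dots,1)\,\nabla\psi(\bM_1\bv)$.

Now suppose that $\psi$ is non-increasing. A class of probability zero can then be removed by sending its score to $-\infty$. For $2\le m\le K$, the \emph{truncation}
\[
\psi^{(m)}(\bu):=\lim_{B\to\infty}\psi(\bu,B,\dots,B),\qquad\bu\in\R^{m-1},
\]
is again symmetric, convex, non-negative and non-increasing. It is the template of an $m$-class loss $\cL^{(m)}$, with $\cL^{(K)}=\cL$.

\begin{definition}[Irreducible scores]
Given $\bv\in\R^m$, draw an arc $y\to k$ between distinct classes whenever $s\mapsto\cL^{(m)}_y(\bv+s\be_k)$ has a positive right derivative at $0$. We call $\bv$ \emph{irreducible} if this directed graph is strongly connected.
\end{definition}

An arc $y\to k$ means that the left derivative of the template in the margin $v_y-v_k$ is negative. If $\psi^{(m)}$ is strictly decreasing, every $\bv\in\R^m$ is irreducible.

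\section{Main Results}

\begin{theorem}\label{thm:main}
A loss satisfying Assumption~\ref{as:convex} is calibrated if and only if, for every $\br\in[0,1]^{K-2}$, the profile $\Phi_\br$ is differentiable at $0$ and $\Phi_\br'(0)<0$.
\end{theorem}

A binary margin loss has the single profile $\frac32\psi(s)+\frac12\psi(-s)$. A sum of convex functions is differentiable at a point exactly when each term is. So this profile is differentiable at $0$ exactly when $\psi$ is, and its derivative is then $\psi'(0)$. We thus recover the criterion of \citet{bjm} in full.

The next two theorems remove the infimum from the criterion.

\begin{theorem}\label{thm:monotone}
A PERM loss with a convex, non-negative, non-increasing template is calibrated if and only if
\begin{enumerate}
\item[(i)] $\psi^{(2)}$ is differentiable at $0$ with negative derivative, and
\item[(ii)] for $3\le m\le K$, the loss $\cL^{(m)}$ is differentiable across every irreducible top tie in $\R^m$.
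\end{enumerate}
\end{theorem}

The totally regular losses of \citet{ws24} have differentiable truncations with negative gradients, so they satisfy (i) and (ii).

\begin{theorem}\label{thm:coercive}
A PERM loss with a convex, non-negative, differentiable and coercive template is calibrated if and only if $\lambda(\bv)<0$ at every top tie $\bv$ that minimizes $C_\bp$ for some $\bp\in\Delta$.
\end{theorem}

We turn to excess risk. For $\bp\in\Delta$ and $y\in[K]$, let $c$ be the unique solution of
\begin{equation}\label{eq:level}
c=p_y+\sum_{k\ne y}(p_k-c)_+ .
\end{equation}
Let $\bp^{[y]}\in\Delta$ have $y$-th entry $c$ and $k$-th entry $\min\{p_k,c\}$ for $k\ne y$. In words, mass moves from the most likely classes to $y$ until $y$ ties with them. This is the isotonic regression of $\bp$ for the order that places $y$ on top \citep{barlow}. Given a distribution of labeled examples and a measurable score function $f$, let $\cE_{01}(f)$ and $\cE_\cL(f)$ be its 0-1 risk and its $\cL$-risk, each minus the infimum over all measurable functions.

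\begin{theorem}\label{thm:risk}
If $\cL$ satisfies Assumption~\ref{as:convex} and is calibrated, then
\[
\inf_{\bv\in R_y}C_\bp(\bv)=H(\bp^{[y]})\qquad\text{for all }\bp\in\Delta,\ y\in[K].
\]
Consequently, the largest function $\Psi$ on $[0,1]$ such that $\Psi(\cE_{01}(f))\le\cE_\cL(f)$ for all distributions and all $f$ is the greatest convex minorant of
\[
\delta(\varepsilon):=\inf\{H(\bp^{[y]})-H(\bp):\ \bp\in\Delta,\ y\in[K],\ \max\bp-p_y=\varepsilon\}.
\]
\end{theorem}

For a binary margin loss this is $\Psi(\varepsilon)=\psi(0)-H(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$, the formula of \citet{bjm}.

\subsection{Consequences}

\begin{corollary}[Smooth losses]\label{cor:smooth}
Let $\psi$ be convex, non-negative, non-increasing and $\beta$-smooth. The loss is calibrated if and only if $\psi(B\one)<\psi^{(2)}(0)$ for some $B>0$. In that case, with $\kappa:=(\psi^{(2)}(0)-\psi(B\one))/B$,
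\[
\cE_{01}(f)\le\kappa^{-1}\sqrt{2\beta(K+2)\,\cE_\cL(f)}.
\]
Such a $B$ exists whenever $\psi$ has the exponential tail property of \citet{ravi}.
\end{corollary}

\begin{corollary}[Pairwise losses]\label{cor:pair}
Let $K\ge3$ and $\psi(\bu)=\sum_j\phi(u_j)$, where $\phi$ is convex and non-negative.
\begin{enumerate}
\item[(a)] Suppose that $\phi$ is non-increasing, and let $b:=\sup\{x:\phi(x)>\inf\phi\}\in[-\infty,\infty]$. The loss is calibrated if and only if $b>0$ and $\phi$ is differentiable on $(-(K-2)b,\infty)$.
\item[(b)] If $\phi$ is differentiable and $\phi'(0)<0$, the loss is calibrated, whether or not $\phi$ is monotone.
\end{enumerate}
\end{corollary}

The case where $\phi$ is both differentiable and non-increasing is due to \citet{zhang}. Part (a) shows that the answer can depend on the number of classes. For an integer $n\ge1$, the function
\[
\phi_n(x):=(1-x)_+^2+(-x-n)_+
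\]
has $b=1$ and a single kink, at $-n$. Its pairwise loss is calibrated exactly when $K\le n+2$.

\begin{corollary}[Sums]\label{cor:sum}
For every $K\ge3$ there are two calibrated PERM losses, with convex non-increasing templates, whose sum is not calibrated. On the other hand, if two convex non-increasing PERM losses have only strictly decreasing truncations, then their sum is calibrated if and only if both are.
\end{corollary}

\begin{corollary}[Fenchel--Young losses]\label{cor:fy}
Let $\Omega:\Delta\to\R$ be continuous, convex and symmetric. The loss
\[
\cL_y(\bv)=\max_{\bq\in\Delta}\{\bq^\top\bv-\Omega(\bq)\}-v_y+\Omega(\be_y)
\]
is calibrated if and only if $\Omega(\bq+t\bd)>\Omega(\bq)$ whenever $\bq\in\Delta$, $q_1=q_2=\max\bq$ and $0<t\le q_1$.
\end{corollary}

Strict convexity of $\Omega$, assumed by \citet{ws24}, is therefore needed only across ties for the largest probability.

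Theorems~\ref{thm:main} and~\ref{thm:monotone} are proved in Sections~\ref{sec:main} and~\ref{sec:monotone}. The remaining proofs are in the appendices.

\section{Proof of the General Characterization}\label{sec:main}

We first show that the profile condition is equivalent to ranking the most likely class above its close rivals. We then show that this forces it above every class. Minimizers need not exist, so we argue with optimal sets throughout.

\subsection{Properties of Optimal Sets}

A superset of a $\bp$-optimal set is $\bp$-optimal. If a finite union is $\bp$-optimal, then so is one of its members. We need four more properties.

\begin{lemma}\label{lem:sets}
Let $\bp\in\Delta$.
\begin{enumerate}
\item[(a)] \emph{(Averaging.)} $C_\bp=C_{\bp^S}$ on $E_S$, and $\inf_{E_S}C_\bp=H(\bp^S)$.
\item[(b)] \emph{(Transfer.)} If $E\subseteq E_{\{i,j\}}$ is $\bp$-optimal, then it is $\bp'$-optimal for every $\bp'$ on the segment from $\bp$ to $\bp^{\{i,j\}}$.
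\item[(c)] \emph{(Closedness.)} For nonempty $E$, the set $\{\bq\in\Delta:E\text{ is }\bq\text{-optimal}\}$ is closed.
\item[(d)] \emph{(Crossing.)} Let $T\subset[K]$. If $R_k$ and $R_y$ are $\bp$-optimal for some $k\in T$ and $y\notin T$, then $R_i\cap R_j$ is $\bp$-optimal for some $i\in T$ and $j\notin T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $E_S$, equivariance makes $\cL_k$ the same for all $k\in S$, so $C_\bp=C_{\bp^S}$ there. The function $C_{\bp^S}$ is convex and invariant under permutations of the coordinates in $S$. Averaging any $\bv$ over these permutations gives a point of $E_S$ with no larger value.

(b) We have $C_{\bp'}=C_\bp$ on $E$, so $\inf_EC_{\bp'}=H(\bp)$. By (a), $H(\bp^{\{i,j\}})\ge H(\bp)$. Concavity then gives $H(\bp')\ge H(\bp)=\inf_EC_{\bp'}$.

(c) The function $\bq\mapsto\inf_EC_\bq$ is an infimum of linear functions, hence upper semicontinuous. If $\bq^n\to\bq$ and $\epsilon\in(0,1)$, then $\bq^n\succeq(1-\epsilon)\bq$ for large $n$. As the loss is non-negative, the function is also lower semicontinuous. This applies to $H$ as well, and two continuous functions agree on a closed set.

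(d) Take $\bv\in R_k$ and $\bw\in R_y$ with conditional risk at most $H(\bp)+\epsilon$. At some point of the segment between them, the largest score in $T$ equals the largest score outside $T$. That point lies in $\bigcup_{i\in T,\,j\notin T}(R_i\cap R_j)$, and by convexity its risk is at most $H(\bp)+\epsilon$. So this finite union is $\bp$-optimal.
\end{proof}

\subsection{From Profiles to Leading Pairs}

Call $(i,j)$ a \emph{leading pair} for $\bp$ if $p_i>p_j$ and $\frac12(p_i+p_j)\ge p_y$ for all $y\notin\{i,j\}$. Consider the following property of the loss:
\begin{equation}\tag{P}\label{eq:P}
\text{if $(i,j)$ is a leading pair for $\bp$, then $\{\bv:v_i\le v_j\}$ is not $\bp$-optimal.}
\end{equation}
In that situation the smaller set $R_j$ is not $\bp$-optimal either.

\begin{lemma}\label{lem:P}
Property \eqref{eq:P} holds if and only if every profile is differentiable at $0$ with negative derivative.
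\end{lemma}

\begin{proof}
Fix $\br$. For $t\in[-1,1]$ let
\[
\bp(t):=(1+t,1-t,\br),\qquad F_t(s):=\inf\{C_{\bp(t)}(\bv):v_1-v_2=s\},
\]
so that $\Phi_\br=F_{1/2}$. The function $F_t(s)$ is finite, convex in $s$ and concave in $t$. By equivariance, $F_t(-s)=F_{-t}(s)$ and $F_t(0)$ does not depend on $t$. The right derivative of $F_t$ at $0$,
\[
D(t):=\inf_{s>0}\frac{F_t(s)-F_t(0)}{s},
\]
is therefore finite and concave in $t$. The left derivative is $-D(-t)$. So the jump $J(t):=D(t)+D(-t)$ is concave and non-negative on $[-1,1]$. If $J$ vanishes at an interior point, it vanishes everywhere. In that case $D$ is odd and concave, hence linear.

If $D(t)<0$, then $\inf_{s\le0}F_t(s)=F_t(0)>\inf F_t$. If $D(t)\ge0$, then $\inf_{s\le0}F_t(s)=\inf F_t$. Up to scaling and relabeling, the vectors with a leading pair are the $\bp(t)$ with $t\in(0,1]$ and the pair $(1,2)$. Thus \eqref{eq:P} says that $D<0$ on $(0,1]$ for every $\br$.

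Suppose $D<0$ on $(0,1]$. A concave function is continuous at interior points, so $J(0)=2D(0)\le0$. Hence $J\equiv0$ and $\Phi_\br'(0)=D(\frac12)<0$. Conversely, if $J(\frac12)=0$ and $D(\frac12)<0$, then $D(t)=2tD(\frac12)<0$ on $(0,1]$.
\end{proof}

For $K=2$ this lemma is the whole proof. For $K\ge3$, property \eqref{eq:P} is silent about many pairs. For example, if $\bp=(0.4,0.4,0.2)$ there is no leading pair at all. We fill this gap by transferring probability between classes whose scores are tied.

\subsection{The Most Likely Class Is Optimal}

Let $U:=\{\bp\in\Delta:p_1>p_2>\dots>p_K\}$. This set is convex, hence connected.

\begin{lemma}\label{lem:top}
Under \eqref{eq:P}, the region $R_i$ is $\bp$-optimal whenever $\bp\in\Delta$ and $p_i=\max\bp$.
\end{lemma}

\begin{proof}
Let $U_1$ be the set of $\bp\in U$ for which $R_1$ is optimal. Let $U_2$ be the set of $\bp\in U$ for which some $R_y$ with $y\ne1$ is optimal. These sets cover $U$, and they are closed in $U$ by Lemma~\ref{lem:sets}(c).

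We claim that they are disjoint. If $\bp$ lies in both, crossing with $T=\{1\}$ shows that $R_1\cap R_y$ is $\bp$-optimal for some $y\ne1$. Put $a:=\frac12(p_1+p_y)$. If $a\ge p_2$, then $(1,y)$ is a leading pair, which contradicts \eqref{eq:P}. Otherwise $y\ge3$, and we can choose $a'$ with $\max\{a,p_3\}<a'<p_2$. Transfer mass from class $1$ to class $y$ until the first entry equals $a'$, and call the result $\bp'$. Then $p'_y<a$, so
\[
p'_2>p'_1>p'_k\qquad\text{for all }k\ge3.
\]
Thus $(2,1)$ is a leading pair for $\bp'$. But $R_1$ is $\bp'$-optimal by Lemma~\ref{lem:sets}(b), which again contradicts \eqref{eq:P}.

If $\bp\in U$ and $p_1\ge2p_2$, then every pair $(1,y)$ is leading, so $\bp\notin U_2$. Hence $U_1$ is nonempty, and connectedness gives $U_1=U$. By closedness, $R_1$ is optimal for every $\bp$ with $p_1\ge\dots\ge p_K$. Relabeling gives the general case.
\end{proof}

\subsection{Putting the Pieces Together}

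\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:P}, it suffices to show that calibration is equivalent to \eqref{eq:P}.

If $(i,j)$ is a leading pair, then $i$ is the only most likely class. Since $\{v_i\le v_j\}\subseteq\bigcup_{y\ne i}R_y$, calibration implies \eqref{eq:P}.

Now assume \eqref{eq:P}. Write $T(\bp):=\argmax\bp$, and call $\bp$ \emph{bad} if $R_y$ is $\bp$-optimal for some $y\notin T(\bp)$. We must show that no $\bp\in\Delta$ is bad. For a bad $\bp$, Lemma~\ref{lem:top} and crossing give classes $i\in T(\bp)$ and $j\notin T(\bp)$ such that $R_i\cap R_j$ is $\bp$-optimal.

\emph{No bad vector has $|T(\bp)|\ge2$.} Otherwise, choose one for which $|T(\bp)|\ge2$ is smallest. Transfer a positive mass from $i$ to $j$, small enough that the new entry $p'_i$ still exceeds all entries of $\bp'$ outside $T(\bp)$. Then $T(\bp')=T(\bp)\setminus\{i\}$. By Lemma~\ref{lem:sets}(b), $R_i$ is $\bp'$-optimal, so $\bp'$ is bad. Minimality forces $T(\bp')$ to be a single class $k$. Then $(k,i)$ is a leading pair for $\bp'$, which contradicts \eqref{eq:P}.

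\emph{No bad vector has $T(\bp)=\{i\}$.} By \eqref{eq:P}, the pair $(i,j)$ is not leading. So $K\ge3$, and $a':=\max_{k\notin\{i,j\}}p_k$ satisfies $\frac12(p_i+p_j)<a'<p_i$. Transfer mass from $i$ to $j$ until $p_i'=a'$. Then $p'_j<a'=\max\bp'$, and $R_j$ is $\bp'$-optimal. So $\bp'$ is bad and has at least two maximal entries, which we have just excluded.
\end{proof}

We finish this section by relating profiles to slopes. At a tie $\bv$, equivariance gives $\cL_2(\bv+s\bd)=\cL_1(\bv-s\bd)$, and $\cL_y(\bv+s\bd)$ is even in $s$ for $y\ge3$. So if $\cL$ is differentiable across $\bv$, then
\begin{equation}\label{eq:slope}
\frac{d}{ds}\Big|_{s=0}C_\bp(\bv+s\bd)=(p_1-p_2)\,\lambda(\bv).
\end{equation}

\begin{lemma}\label{lem:attained}
Suppose that a tie $\bv$ minimizes $C_{(1,1,\br)}$ and that $\cL$ is differentiable across $\bv$. Then $\Phi_\br$ is differentiable at $0$ and $\Phi_\br'(0)=\lambda(\bv)/2$.
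\end{lemma}

\begin{proof}
Let $\bp=(\frac32,\frac12,\br)$. We have $\Phi_\br(2s)\le C_\bp(\bv+s\bd)$ for all $s$. Equality holds at $s=0$, because $C_\bp=C_{(1,1,\br)}$ on ties. By \eqref{eq:slope}, every subgradient of the convex function $\Phi_\br$ at $0$ must equal $\lambda(\bv)/2$.
\end{proof}

\section{Proof for Non-Increasing Templates}\label{sec:monotone}

In this section $\psi$ is convex, non-negative and non-increasing. The relative margin form has three immediate consequences.

First, profiles of truncations are profiles of $\cL$. For $y\le m$ we have $\cL_y(\bv)\ge\cL^{(m)}_y(v_1,\dots,v_m)$, with equality in the limit as the other scores tend to $-\infty$. Hence
\begin{equation}\label{eq:trunc}
\text{the profile of $\cL^{(m)}$ at $\br\in[0,1]^{m-2}$ equals the profile of $\cL$ at $(\br,\zero)$.}
\end{equation}

Second, a higher score has a lower loss. If $v_k\ge v_y$, then $\bM_k\bv\succeq\bM_y\bv$ after reordering, so $\cL^{(m)}_k(\bv)\le\cL^{(m)}_y(\bv)$. Exchanging these two scores changes the conditional risk by $(p_y-p_k)(\cL^{(m)}_k(\bv)-\cL^{(m)}_y(\bv))$. Therefore
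\begin{equation}\label{eq:swap}
\text{if $p_y\ge p_k$ and $v_y\le v_k$, exchanging $v_y$ and $v_k$ does not increase the risk.}
\end{equation}

Third, subgradients define Markov chains. Each $\bg\in\partial\cL^{(m)}_y(\bv)$ equals $\bM_y^\top\bh$ for some $\bh\in\partial\psi^{(m)}(\bM_y\bv)$, and $\bh\preceq\zero$. So $g_k\ge0$ for $k\ne y$, and the entries of $\bg$ sum to zero. Call an $m\times m$ matrix $\bG$ a \emph{generator at $\bv$} if its $y$-th row lies in $\partial\cL^{(m)}_y(\bv)$ for every $y$. Such a matrix is the rate matrix of a continuous-time Markov chain. The arc $y\to k$ is present exactly when $G_{yk}>0$ for some generator at $\bv$. By the sum rule,
\begin{equation}\label{eq:stationary}
\bv\text{ minimizes }\textstyle\sum_yp_y\cL^{(m)}_y\quad\Longleftrightarrow\quad\bp^\top\bG=\zero\text{ for some generator $\bG$ at $\bv$.}
\end{equation}

\subsection{Bounding the Derivative in the Smallest Margin}

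\citet[Appendix G]{ravi} compare $\bu$ with $\bu\vee B$, where their tail assumption applies, to keep the derivative in the smallest coordinate of $\bu$ away from zero. The following version compares function values. It needs neither a tail assumption nor differentiability.

\begin{lemma}\label{lem:raise}
Suppose that $B>0$ and $\kappa:=(\psi^{(2)}(0)-\psi(B\one))/B>0$. Let $\bu\in\R^{m-1}$ have $\min\bu\le0$, and let $\bh\in\partial\psi^{(m)}(\bu)$. Then $h_j<0$ for some $j\in\argmin\bu$. If $\min\bu=0$, then also $\sum_jh_j\le-\kappa$.
\end{lemma}

\begin{proof}
Monotonicity gives $\psi^{(m)}(\bu)\ge\psi^{(2)}(0)$ and $\psi^{(m)}(\bu\vee B)\le\psi(B\one)$. So the subgradient inequality yields
\[
\sum_jh_j\,(B-u_j)_+=\bh^\top(\bu\vee B-\bu)\le-\kappa B.
\]
Thus $\bh$ has a negative entry. If $\min\bu=0$, then $(B-u_j)_+\le B$ for all $j$, and $\bh\preceq\zero$ gives the second claim.

Now compare $\bu$ with the vector obtained by exchanging $u_j$ and $u_k$. The template has the same value at both, so $(h_j-h_k)(u_k-u_j)\le0$. Hence $u_j<u_k$ implies $h_j\le h_k$, and a smallest entry of $\bh$ occurs in $\argmin\bu$.
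\end{proof}

Condition (i) gives $\psi^{(2)}(0)>\inf\psi=\lim_{B\to\infty}\psi(B\one)$, so a suitable $B$ exists. Let $\bv\in\R^m$ be a top tie, and call $k$ a \emph{top class} if $v_k=\max\bv$. Every class $y$ has a non-positive margin, and its smallest margins are those against the top classes other than $y$. Under (i), the lemma therefore gives the following facts.
\begin{enumerate}
\item[(T1)] For every generator $\bG$ at $\bv$ and every $y$, there is a top class $k\ne y$ with $G_{yk}>0$. By symmetry among these classes, the graph of $\bv$ has an arc from $y$ to \emph{every} top class other than $y$.
\item[(T2)] If $\cL^{(m)}$ is differentiable across $\bv$, then $\lambda(\bv)\le-\kappa$. Indeed, $\lambda(\bv)=h_1+\sum_jh_j$ for any $\bh\in\partial\psi^{(m)}(\bM_1\bv)$, and $\min\bM_1\bv=0$.
\end{enumerate}

\subsection{Sufficiency}

Assume (i) and (ii). We check the condition of Theorem~\ref{thm:main}. By \eqref{eq:trunc} and relabeling, it suffices to treat the profile of $\cL^{(m)}$ at $\br\in(0,1]^{m-2}$. For $m=2$ the condition is (i), so let $m\ge3$ and $\bq:=(1,1,\br)\succ\zero$.

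For $k\ne y$ we have $\cL^{(m)}_y(\bv)\ge\psi^{(2)}(v_y-v_k)$. By (i) and convexity, the right side tends to infinity as $v_y-v_k\to-\infty$. So $\sum_yq_y\cL^{(m)}_y$ has compact sublevel sets modulo constant vectors, and it has a minimizer. By \eqref{eq:swap} we may move the two largest scores of this minimizer to positions $1$ and $2$. By symmetry and convexity we may then replace both by their mean. This gives a minimizer $\bv$ that is a top tie.

We show that $\bv$ is irreducible. By (T1), every other class has an arc to class $1$. Let $S$ be the set of classes reachable from class $1$, including class $1$. By (T1), it contains all top classes. By \eqref{eq:stationary} there is a generator with $\bq^\top\bG=\zero$, so
\[
\sum_yq_y\sum_{k\in S}G_{yk}=0.
\]
For $y\in S$ the inner sum is zero, because rows sum to zero and no arc leaves $S$. For $y\notin S$ it is positive, by (T1). As $\bq\succ\zero$, we conclude that $S=[m]$.

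By (ii), $\cL^{(m)}$ is differentiable across $\bv$. Lemma~\ref{lem:attained} and (T2) show that the profile has derivative $\lambda(\bv)/2<0$ at $0$.

\subsection{Necessity}

Assume that $\cL$ is calibrated. By \eqref{eq:trunc} and Theorem~\ref{thm:main}, every $\cL^{(m)}$ is calibrated. The case $m=2$ gives (i).

Let $\bv\in\R^m$ be an irreducible top tie. The generators at $\bv$ form a convex set. Averaging one generator for each arc gives a generator $\bG$ whose Markov chain is irreducible. Let $\bS$ be the permutation matrix that exchanges classes $1$ and $2$. Since $\bS\bv=\bv$, the matrix $\bS\bG\bS$ is also a generator at $\bv$. So
\[
\bG^\circ:=\tfrac12(\bG+\bS\bG\bS)
\]
is an irreducible generator at $\bv$. It commutes with $\bS$, so $\bG^\circ\bd$ is a multiple of $\bd$.

Fix a class $y$ and any $\bg\in\partial\cL^{(m)}_y(\bv)$. Replace the $y$-th row $\bg^\circ$ of $\bG^\circ$ by $\frac12(\bg^\circ+\bg)$. The result $\bG'$ is still an irreducible generator at $\bv$, so it has a stationary distribution $\bp\succ\zero$. By \eqref{eq:stationary}, $\bv$ minimizes the conditional risk for $\bp$. Classes $1$ and $2$ both have the top score, so calibration forces $p_1=p_2$. Hence $\bp^\top\bG^\circ\bd=0$, and
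\[
0=\bp^\top\bG'\bd=\tfrac12\,p_y\,(\bg-\bg^\circ)^\top\bd .
\]
So $\bg^\top\bd$ is the same for all $\bg\in\partial\cL^{(m)}_y(\bv)$. This says that $s\mapsto\cL^{(m)}_y(\bv+s\bd)$ is differentiable at $0$. Since $y$ was arbitrary, (ii) holds, and Theorem~\ref{thm:monotone} is proved. \qed

\section{Limitations}

\paragraph{Explicitness}
Theorem~\ref{thm:main} covers every loss satisfying Assumption~\ref{as:convex}, but a profile is defined by a convex minimization. We have replaced it by a test on the template only in the settings of Theorems~\ref{thm:monotone} and~\ref{thm:coercive}.

\paragraph{Other targets}
We treat the 0-1 loss with the argmax rule and unrestricted score functions. Cost-sensitive targets lack the symmetry used in Lemma~\ref{lem:sets}. We do not address top-$k$ error or restricted hypothesis classes.

\paragraph{Dependence on the number of classes}
The function $\Psi$ in Theorem~\ref{thm:risk} is optimal. We make no such claim for the constant in Corollary~\ref{cor:smooth}.

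\section{Conclusion}

The binary characterization of calibrated convex losses extends to any number of classes, as does the formula for the optimal excess risk bound. The role of the origin is played by ties for the top score. For a non-increasing PERM loss, the sign of the derivative need only be checked on the binary truncation. The additional requirement with three or more classes is differentiability across the irreducible top ties of each truncation. Which ties are irreducible depends on the loss, and this is why adding two calibrated losses can destroy calibration.

\appendix

\section{Proof of Theorem~\ref{thm:coercive}}

Suppose that $\cL$ is calibrated and that a top tie $\bv$ minimizes $C_\bp$. Then $p_1=p_2=\max\bp$, so $\bp$ is a positive multiple of $(1,1,\br)$ for some $\br\in[0,1]^{K-2}$. Lemma~\ref{lem:attained} and Theorem~\ref{thm:main} give $\lambda(\bv)=2\Phi'_\br(0)<0$.

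Conversely, assume the slope condition. Each $C_\bp$ with $\bp\in\Delta$ is coercive modulo constant vectors. So if $R_i\cap R_j$ is $\bp$-optimal, it contains a minimizer of $C_\bp$. After relabeling, the derivative in \eqref{eq:slope} vanishes at that minimizer and the slope does not. Hence
\begin{equation}\label{eq:equal}
R_i\cap R_j\text{ is $\bp$-optimal}\quad\Longrightarrow\quad p_i=p_j.
\end{equation}
The $K$ sets $\{\bp\in U:R_y\text{ is $\bp$-optimal}\}$ cover $U$ and are closed in $U$. They are disjoint, by crossing and \eqref{eq:equal}. Since $U$ is connected, a single region $R_y$ is optimal on all of $U$, and hence on its closure.

Suppose $y>1$. Choose $\bp\succ\zero$ in the closure of $U$ whose only equal entries are $p_{y-1}=p_y$. Then $R_y$ is $\bp$-optimal, and by symmetry so is $R_{y-1}$. Crossing with $T=\{y\}$, together with \eqref{eq:equal}, gives a minimizer $\bv\in R_{y-1}\cap R_y$ of $C_\bp$. For small $t>0$, the vector $\bp':=\bp+t(\be_{y-1}-\be_y)$ lies in $U$. The point $\bv$ minimizes $C_{\bp'}$ on the hyperplane $E_{\{y-1,y\}}$, where $C_{\bp'}=C_\bp$. So
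\[
\nabla C_{\bp'}(\bv)=\alpha\,(\be_{y-1}-\be_y)
\]
for some $\alpha$, and $\alpha<0$ by \eqref{eq:slope} and the slope condition. Convexity now gives $C_{\bp'}(\bw)\ge C_{\bp'}(\bv)>H(\bp')$ whenever $w_{y-1}\le w_y$. Thus $R_y$ is not $\bp'$-optimal, a contradiction.

So $y=1$. After relabeling, $R_i$ is $\bp$-optimal for every $\bp\in\Delta$ and every $i\in\argmax\bp$. If the region of some other class were also optimal, crossing with $T=\argmax\bp$ would contradict \eqref{eq:equal}. \qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Fix $\bp$ and $y$. Let $c$ solve \eqref{eq:level}, and write $\bq:=\bp^{[y]}$ and $I:=\inf_{R_y}C_\bp$.

\subsection{Upper bound}\label{app:upper}

Let $T:=\{y\}\cup\{k:p_k\ge c\}$. By \eqref{eq:level}, the mean of $\bp$ over $T$ is $c$. So $\bq=\bp^T$ and $T=\argmax\bq$. By Lemma~\ref{lem:sets}(a), there are $\bv^n\in E_T$ with
\[
C_\bp(\bv^n)=C_\bq(\bv^n)\to H(\bq).
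\]
Calibration at $\bq$ shows that $\argmax\bv^n\subseteq T$ for large $n$. As $\bv^n$ is constant on $T$, we get $\argmax\bv^n=T$. In particular $\bv^n\in R_y$, so $I\le H(\bq)$.

\subsection{Lower bound}

Choose a maximal set $S\ni y$ such that $\inf_{R_y\cap E_S}C_\bp=I$. One exists, because $\{y\}$ has this property. We claim that $\inf_{E_S}C_\bp=I$.

If not, there is $\bw\in E_S$ with $C_\bp(\bw)<I$, and so $\bw\notin R_y$. For any $\bv\in R_y\cap E_S$, consider the last point of $R_y$ on the segment from $\bv$ to $\bw$. It lies in $R_y\cap E_{S\cup\{k\}}$ for some $k\notin S$, and its risk is at most $C_\bp(\bv)$. There are finitely many $k$, so the infimum over one of these sets is $I$. This contradicts maximality.

By Lemma~\ref{lem:sets}(a), $I=H(\bp^S)$ and $R_y\cap E_S$ is $\bp^S$-optimal. By calibration, the mean $c_S$ of $\bp$ over $S$ is the largest entry of $\bp^S$. Moreover $c_S\le c$, because
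\[
|S|(c_S-c)\le p_y-c+\sum_{k\ne y}(p_k-c)_+=0.
\]
We now check that
\begin{equation}\label{eq:major}
\sum_k(p^S_k-a)_+\le\sum_k(q_k-a)_+\qquad\text{for all }a\in\R.
\end{equation}
For $a\ge c_S$ the left side is zero. For $a<c_S$,
\[
\sum_k(a-p^S_k)_+=\sum_{k\notin S}(a-p_k)_+\le\sum_{k\ne y}(a-p_k)_+=\sum_k(a-q_k)_+ .
\]
This is equivalent to \eqref{eq:major}, since $\bp^S$ and $\bq$ have the same sum. For vectors with the same sum, \eqref{eq:major} implies that $\bp^S$ is a convex combination of permutations of $\bq$, by the theorems of Hardy--Littlewood--P\'olya and Birkhoff \citep{moa}. As $H$ is symmetric and concave, $I=H(\bp^S)\ge H(\bq)$.

\subsection{The excess risk bound}

Let $\Psi$ be the greatest convex minorant of $\delta$. Let $\bp(x)$ be the conditional distribution of the label, let $y(x)$ be the prediction of $f$, and put $\varepsilon(x):=\max\bp(x)-p_{y(x)}(x)$. The smallest $\cL$-risk is $\mathbb{E}H(\bp(X))$, since near-minimizers can be selected measurably from a countable dense set. The formula just proved and Jensen's inequality give
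\[
\cE_\cL(f)\ge\mathbb{E}\,\delta(\varepsilon(X))\ge\Psi(\mathbb{E}\,\varepsilon(X))=\Psi(\cE_{01}(f)).
\]

For optimality, note that $\Psi(\varepsilon)$ is the infimum of $\theta\delta(\varepsilon_1)+(1-\theta)\delta(\varepsilon_2)$ over all convex combinations $\theta\varepsilon_1+(1-\theta)\varepsilon_2=\varepsilon$. Take two inputs with masses $\theta$ and $1-\theta$. At the $l$-th input, choose $(\bp,y)$ that nearly attains $\delta(\varepsilon_l)$, and scores in the interior of $R_y$ that nearly attain $H(\bp^{[y]})$. Then $\cE_{01}(f)=\varepsilon$, and $\cE_\cL(f)$ can be made arbitrarily close to $\Psi(\varepsilon)$. \qed

\section{Losses That Pass or Fail the Tests}

\subsection{Smooth losses: proof of Corollary~\ref{cor:smooth}}

A finite convex function $f$ is $\beta$-smooth exactly when $\frac\beta2\|\cdot\|^2-f$ is convex. This property survives fixing coordinates and taking pointwise limits. So all truncations are differentiable, and condition (ii) of Theorem~\ref{thm:monotone} holds. Condition (i) then says that $\psi^{(2)}(0)>\inf\psi^{(2)}$. Since $\inf\psi^{(2)}=\inf\psi=\lim_{B\to\infty}\psi(B\one)$, the first claim follows.

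Let $p_i=\max\bp$ and $\varepsilon:=p_i-p_y>0$. The set $T$ of Appendix~\ref{app:upper} contains $i$ and $y$. So for large $n$, the points $\bv^n$ constructed there lie in $R_i\cap R_y$. By \eqref{eq:slope} and (T2), the function
\[
s\mapsto C_\bp(\bv^n+s(\be_i-\be_y))
\]
has derivative at most $-\kappa\varepsilon$ at $0$. It is $\beta(K+2)$-smooth, because $\|\bM_k(\be_i-\be_y)\|^2\le K+2$ for every $k$. Taking $s=\kappa\varepsilon/(\beta(K+2))$ and letting $n\to\infty$ gives
\[
H(\bp)\le H(\bp^{[y]})-\frac{\kappa^2\varepsilon^2}{2\beta(K+2)}.
\]
Theorem~\ref{thm:risk} now yields the bound.

Finally, the exponential tail property provides $c_0>0$ and $u_-\in\R$ such that
\[
-\frac{\partial\psi}{\partial u_1}(\bu)\ge c_0\Big(1-\sum_je^{-u_j}\Big)e^{-u_1}\qquad\text{whenever }\min\bu>u_-.
\]
Integrate in $u_1$ over a bounded interval and send the other coordinates to infinity. This shows that $\psi^{(2)}$ is strictly decreasing on $(\max\{u_-,0\},\infty)$, so $\psi^{(2)}(0)>\inf\psi^{(2)}$. \qed

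\subsection{Pairwise losses: proof of Corollary~\ref{cor:pair}}

(a) Each truncation is the pairwise template of $\phi$, up to an additive constant. Condition (i) says that $b>0$ and that $\phi$ is differentiable at $0$. Both sides of the claimed equivalence require this, so assume it. The loss is then differentiable across a top tie $\bv$ exactly when $\phi$ is differentiable at $\pm(v_1-v_k)$ for all $k\ge3$.

The arc $y\to k$ is present if $v_y-v_k<b$ and absent if $v_y-v_k>b$. When $v_y-v_k=b$, it is present exactly when $\phi$ has a kink at $b$.

If $b$ is finite and $\phi$ has a kink there, then $(0,0,-b)$ is an irreducible top tie that violates (ii). The condition in (a) fails as well.

Otherwise, a vector is irreducible exactly when its consecutive sorted entries differ by less than $b$. As $\bv$ ranges over the irreducible top ties with $3\le m\le K$, the gaps $v_1-v_k$ fill exactly the interval $[0,(K-2)b)$. So (ii) says that $\phi$ is differentiable on $(-(K-2)b,(K-2)b)$. If $b$ is finite, $\phi$ is also differentiable at $b$ and constant beyond it. This gives the stated condition.

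(b) If $\phi$ is non-increasing, apply (a). Otherwise $\phi$ tends to infinity in both directions, so $\psi$ is coercive. Let a top tie $\bv$ minimize $C_\bp$. Setting the partial derivative in $v_1$ to zero gives
\[
p_1\sum_{k\ne1}\phi'(v_1-v_k)=\sum_{k\ne1}p_k\,\phi'(v_k-v_1).
\]
Each $\phi'(v_k-v_1)$ is at most $\phi'(0)<0$. So $p_1\ne0$, and the sum on the left is non-positive. Therefore
\[
\lambda(\bv)=\phi'(0)+\sum_{k\ne1}\phi'(v_1-v_k)<0,
\]
and Theorem~\ref{thm:coercive} applies. \qed

\subsection{Sums: proof of Corollary~\ref{cor:sum}}

By Corollary~\ref{cor:pair}(a), the pairwise losses of $\phi_{K-2}$ and of $e^{-x}$ are both calibrated. Their sum is the pairwise loss of $\phi_{K-2}(x)+e^{-x}$. This function has $b=\infty$ and a kink at $2-K$, so the sum is not calibrated.

For the second claim, note that truncation commutes with sums. If all truncations are strictly decreasing, then every score vector is irreducible and the sign in (i) is automatic. Conditions (i) and (ii) then ask only for differentiability of certain convex functions of one variable at $0$. This holds for a sum exactly when it holds for both terms. \qed

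\subsection{Fenchel--Young losses: proof of Corollary~\ref{cor:fy}}

Write
\[
\cL_y(\bv)=\max_{\bq\in\Delta}\Big\{-\sum_{k\ne y}q_k(v_y-v_k)-\Omega(\bq)\Big\}+\Omega(\be_y).
\]
This is a PERM loss with a convex, non-increasing template. Taking $\bq=\be_y$ shows that it is non-negative. By Fenchel duality, $H(\bp)=\Omega(\be_1)-\Omega(\bp)$ on $\Delta$.

The vectors for which $(1,2)$ is a leading pair are exactly the $\bp=\bq+t\bd$ in the statement. For such $\bp$, the half-space $\{v_1\ge v_2\}$ is $\bp$-optimal by \eqref{eq:swap}. By convexity, $\{v_1\le v_2\}$ is then $\bp$-optimal exactly when the hyperplane $E_{\{1,2\}}$ is. By Lemma~\ref{lem:sets}(a), this means $H(\bp)=H(\bq)$. Since $H(\bp)\le H(\bq)$ always holds, the stated condition is equivalent to \eqref{eq:P}, and hence to calibration. \qed

\subsection{The truncations cannot be omitted}

Let $K=3$ and $\rho(a,b):=\sqrt{a^2+e^{-2b}}-a$. The square root is the Euclidean norm of the non-negative convex functions $|a|$ and $e^{-b}$, so $\rho$ is convex. The template
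\[
\psi(u_1,u_2):=e^{-u_1}+e^{-u_2}+\rho(u_1,u_2)+\rho(u_2,u_1)
\]
is positive, real analytic and strictly convex, and its gradient is negative everywhere. However, $\psi^{(2)}(u)=e^{-u}+|u|-u$ has a kink at $0$. By Theorem~\ref{thm:monotone}, the loss is not calibrated.

\end{document}
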